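# A Gaussian Prior Discretizes Continuous Heterogeneity: A Square-Root Law for MAP Reconstruction in Cryo-EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum a posteriori (MAP) classification in cryo-electron microscopy has recently been interpreted as the discretization of a variational problem over probability measures. We ask whether this continuous problem has continuous solutions. Apart from resonant values of the prior weight $\lambda$, it does not, even with infinitely many images and no limit on the number of classes. For atomic models with one normal mode, every minimizer has finite support. For a Fourier-slice model with unknown orientations, minimizers are singular for all but countably many $\lambda$, and for most small $\lambda$ they leave gaps of width at least a constant times $\sqrt\lambda$. In one-dimensional deconvolution we determine the exact asymptotic number of classes. With noise level $\sigma$, prior $\mathcal N(0,\tau^2)$, and a true density on an interval $I$ satisfying an endpoint condition, it is $|I|\tau/(\sigma^2\sqrt{8\lambda})$ away from resonances. The class locations follow the arcsine law regardless of the true density, and the Wasserstein bias has exact order $\sqrt\lambda$. We also compute how the number of classes increases near a resonance.

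**Key words.** cryo-EM, stochastic inverse problem, MAP estimation, mixture models, moment problem

**MSC codes.** 65M32, 62G05, 44A60, 41A17

## 1. Introduction

Flexible biomolecules often move through a continuum of conformations, and cryo-electron microscopy (cryo-EM) records one noisy projection of each frozen copy. MAP methods such as RELION [14] explain these images by finitely many classes, each carrying a Gaussian prior. It is natural to attribute the discreteness of the output to the user's choice of a finite number of classes.

Sanchez Espinosa, Thiede, and Yang [13] make it possible to test this explanation. They treat the conformational distribution $\rho$ as the unknown of a stochastic inverse problem with forward operator $F$ and observed image distribution $\nu$. In [13, §3] they identify the RELION objective as a discretization of

$$
\mathcal L_\lambda(\rho)=D_{\rm KL}(\nu\,\|\,F\rho)+\lambda\int V\,d\rho, \tag{1.1}
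$$

where $V$ is the negative log-prior. They give conditions under which the discrete problems converge to (1.1) as the numbers of images and classes grow. They do not describe its minimizers, which leads to our question: *if the true distribution is continuous, is the minimizer of (1.1) continuous, and if not, how many classes does it have?*

Discrete solutions of convex problems over measures are known in other settings. Smith [15] used analyticity of the optimality condition to show that capacity-achieving inputs are discrete, and Rose [12] proved a related dichotomy in rate-distortion theory. Our qualitative results use their argument. Counting the atoms is harder. For the Gaussian channel with amplitude $A$, Dytso et al. [4] obtained lower and upper bounds of orders $A$ and $A^2$, and Abbott and Machta [1] proposed an intermediate power law. For the unpenalized mixture likelihood [8], Polyanskiy and Wu [11] bounded the number of atoms by $O(\log N)$ for $N$ samples from a sub-Gaussian mixture; see [6] for higher dimensions. In cryo-EM, Mattingly, Evans, and Cossio [9] select a spacing of conformations through mutual information, and Mordant et al. [10] analyze fitted weights on a fixed grid.

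The discreteness in [6, 8, 11] comes from sampling, since the unpenalized population problem returns the true distribution. Here the data are exact and the prior is the only cause. To our knowledge, the number of atoms in this situation has not been studied. We borrow zero counting from [4, 11] and moment matching from work on Gaussian mixtures [18]. The new step is to show that the prior turns the true moments into those of a formal solution of a Helmholtz equation with wavenumber about $\lambda^{-1/2}$, and to locate the degree at which these moments lose positivity.

We make three contributions. First, we prove that minimizers of (1.1) are singular in two cryo-EM models with unknown orientations (Proposition 2.1 and Theorem 2.4). Second, for linear models in any dimension, we show that the support leaves gaps at the scale $\sqrt\lambda$ (Theorem 3.6). Third, for the one-dimensional forward model of [13, §5.1], we obtain the number of classes with its constant,

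$$
K_\lambda\sim\frac{|I|\,\tau}{\sigma^2\sqrt{8\lambda}}, \tag{1.2}
$$

together with their limiting distribution, the order of the bias, and the correction near resonances (Theorem 4.2).

Section 2 formulates the problem and proves singularity. Section 3 derives the moment problem and the gap estimate. Section 4 counts the classes, Section 5 gives examples, and Section 6 discusses what remains open.

## 2. The MAP Problem over Probability Measures

### 2.1. Setting and Optimality Condition

Let $\Theta\subset\mathbb R^d$ be compact. After rescaling the noise, an image is

$$
y=X(\theta,\omega)+Z\in\mathbb R^m,\qquad Z\sim\mathcal N(0,\mathrm{Id}),
$$

where the conformation $\theta\sim\rho$, the orientation $\omega$, and $Z$ are independent. The noiseless image $X$ is continuous in $\theta$ and bounded for $\theta\in\Theta$. We write $\varphi$ for the density of $Z$ and $F\rho$ for that of $y$. The data are $\nu=F\rho^\star$ with $\rho^\star\in\mathcal P(\Theta)$, and $V$ is a positive definite quadratic form. Constants $c,C>0$ may change from line to line and do not depend on $\lambda$.

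Uniformly in $\rho\in\mathcal P(\Theta)$,

$$
C^{-1}e^{-C|y|}\le F\rho(y)/\varphi(y)\le Ce^{C|y|}. \tag{2.1}
$$

Hence $\mathcal L_\lambda$ is weakly continuous and has a minimizer $\rho_\lambda$. Put $q=F\rho_\lambda$. The derivative of $\mathcal L_\lambda$ in the direction $\delta_\theta-\rho_\lambda$ is

$$
D(\theta)=1+\lambda\Big(V(\theta)-\int V\,d\rho_\lambda\Big)-\int\frac{\nu}{q}\,F\delta_\theta\,dy. \tag{2.2}
$$

This function is continuous and has zero integral against $\rho_\lambda$. Therefore

$$
D\ge0\ \text{ on }\Theta,\qquad D=0\ \text{ on }\operatorname{supp}\rho_\lambda. \tag{2.3}
$$

### 2.2. Atomic Models

Suppose that Gaussian atoms are displaced along $d$ normal modes, then rotated, projected, and filtered. Each pixel of $X$ is then bounded for $\theta\in\mathbb R^d$ and entire in $\theta$.

**Proposition 2.1.** *Suppose that $X$ is bounded for $\theta\in\mathbb R^d$ and entire in $\theta$, with bounds on compact subsets of $\mathbb C^d$ that are uniform in $\omega$. For every $\lambda>0$, every minimizer is supported on a Lebesgue-null set. This set is finite if $d=1$.*

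*Proof.* By (2.1), $\nu/q\le Ce^{C|y|}$. The last integral in (2.2) is therefore entire in $\theta$ and bounded on $\mathbb R^d$. Since $V$ is unbounded, $D$ is a nonzero entire function, and (2.3) applies. ∎

### 2.3. Linear Models

In [13, §3], as in RELION, $X=H\theta$ for a bounded random matrix $H$. The preceding argument then fails, and $D$ can vanish identically. We use two assumptions, in which $\mathcal G$ is a compact subgroup of $O(m)$ and $\|\cdot\|$ is the supremum norm on the unit ball.

**A1.** The matrices $OH$ and $H$ have the same law for each $O\in\mathcal G$, and $V(\theta)=\mathbb E\,Q(H\theta)$ for a $\mathcal G$-invariant quadratic form $Q$.

**A2.** Every $\mathcal G$-invariant homogeneous polynomial $p$ of degree $j$ satisfies $\|p\|\le C^j\|\mathbb E\,p(H\,\cdot)\|$.

Both hold for deconvolution, where $H=\mathrm{Id}$ and $\mathcal G$ is trivial.

They also hold in the following *Fourier-slice model*. Fix $L$, and let $\mathcal V_i$ be the space of real polynomials of degree at most $L$ on $\mathbb R^i$. A structure $\theta\in\mathcal V_3$ represents the potential $\theta(\nabla)e^{-|x|^2/2}$, which is a truncated Hermite expansion. Up to a constant, its projection in a uniformly random orientation $R\in SO(3)$ is represented in the same way by

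$$
H\theta=(\theta\circ R)|_{\mathbb R^2}\in\mathcal V_2.
$$

We give $\mathcal V_2$ the $L^2$ inner product of the images it represents.

**Proposition 2.2.** *For any rotation-invariant Gaussian prior, the Fourier-slice model satisfies A1 and A2 with $\mathcal G=O(2)$.*

*Proof.* The law of $H$ is invariant because $O\oplus\det O\in SO(3)$ for $O\in O(2)$.

Identify $\mathcal V_i^{\otimes j}$ with the polynomials in $\xi_1,\dots,\xi_j\in\mathbb R^i$ of degree at most $L$ in each vector. Write $p(y)=\Phi(y^{\otimes j})$ with a symmetric, $O(2)$-invariant linear functional $\Phi$. Then $\mathbb E\,p(H\theta)=\widetilde\Phi(\theta^{\otimes j})$, where $\widetilde\Phi$ averages over $SO(3)$, restricts to the plane, and applies $\Phi$. By polarization, the norm of each polynomial is within a factor $C^j$ of the largest modulus of its functional on monomials.

In the plane, use monomials in the complex coordinates $z_a,\bar z_a$ of $\xi_a$. The $O(2)$-average of such a monomial is zero or has the form $\operatorname{Re}\prod\bar z_az_b$, with at most $Lj/2$ factors. Here
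$$
\bar z_az_b=\xi_a\cdot\xi_b+i\det(\xi_a,\xi_b).
$$
Every term in the real part contains an even number of determinants, and a product of two of them is a $2\times2$ determinant of inner products. The average is thus a signed sum of at most $C^j$ products of inner products, with unchanged degree in each $\xi_a$.

Read in $\mathbb R^3$, this expression is a rotation-invariant $S\in\mathcal V_3^{\otimes j}$ whose coefficients have absolute sum at most $C^j$. The value of $\Phi$ on the original monomial equals $\widetilde\Phi(S)$. This proves A2.

Any two vectors are coplanar, so restriction to the plane is injective on the invariants in $\mathcal V_3^{\otimes2}$. The space of invariant quadratic forms on $\mathcal V_3$ therefore has dimension at most that on $\mathcal V_2$. The map $Q\mapsto\mathbb E\,Q(H\,\cdot)$ is injective by A2, hence surjective. This proves A1. ∎

From now on we assume A1 and A2. Define

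$$
s_\lambda=\frac1\lambda-\int Qq\,dy,\qquad w=\lambda(s_\lambda+Q),\qquad g=w-\frac\nu q,\qquad u=\varphi*g.
$$

The function $u$ is entire and $\mathcal G$-invariant. Since $\int Q\,F\delta_\theta\,dy=V(\theta)+\operatorname{tr}Q$, we have

$$
D(\theta)=\int g\,F\delta_\theta\,dy=\mathbb E\,u(H\theta). \tag{2.4}
$$

By (2.3), every finite positive measure $\tilde\rho$ on $\Theta$, of any mass, satisfies

$$
\int g\,(F\tilde\rho-q)\,dy\ge0. \tag{2.5}
$$

**Lemma 2.3.** *The density $q$ does not depend on the choice of minimizer. The function $\lambda\mapsto s_\lambda$ is continuous and strictly decreasing.*

*Proof.* Take minimizers for $\lambda$ and $\lambda'$, with associated quantities $q,s$ and $q',s'$. Apply (2.5) with $\tilde\rho=(\lambda'/\lambda)\rho_{\lambda'}$, exchange the two roles, and add. This gives

$$
(s-s')(\lambda'-\lambda)\ge\int\nu\,\frac{(\lambda'q'-\lambda q)^2}{\lambda\lambda'qq'}\,dy.
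$$

If $\lambda=\lambda'$, then $q=q'$. Otherwise the right side is positive, because $\lambda q$ and $\lambda'q'$ have different masses. Continuity follows from uniqueness of $q$ and compactness of $\mathcal P(\Theta)$. ∎

Since $V$ is positive definite, there is $\mathbf e\in\mathbb R^m$ with $Q(\mathbf e)=1$. Define a compactly supported positive measure $f$ on $\mathbb R$ by

$$
\int\psi\,df=\int\mathbb E\big[\psi(\mathbf e\cdot H\theta)\,e^{-|H\theta|^2/2}\big]\,d\rho^\star(\theta). \tag{2.6}
$$

Its mass lies in $(0,1]$, and $(\nu/\varphi)(t\mathbf e)=\int e^{tx}df(x)$.

**Theorem 2.4.** *For all but countably many $\lambda>0$, every minimizer is supported on a Lebesgue-null set. This set is finite if $d=1$.*

*Proof.* The conclusion holds unless $D\equiv0$. In that case, (2.4) and A2 show that every homogeneous part of $u$ vanishes. Hence $g=0$ and $\nu=wq$. Restricting to the line through $\mathbf e$, we see that the nonzero entire function $\int e^{tx}df(x)$ vanishes when $t^2=-s_\lambda$. This confines $s_\lambda$ to a countable set, and Lemma 2.3 does the same for $\lambda$. ∎

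## 3. Resonances, Moments, and Gaps in the Support

### 3.1. The Wavenumber of the Prior

For small $\lambda$, set

$$
k=\sqrt{s_\lambda}=\lambda^{-1/2}+O(\lambda^{1/2}),\qquad \hat f(k)=\int e^{-ikx}df(x).
$$

We call $\lambda$ *resonant* if $\hat f(k)=0$. The proof of Theorem 2.4 shows that its conclusion holds whenever $\lambda$ is not resonant.

Fix an interval $I=[x_0-\ell,x_0+\ell]$, with $\ell>0$, containing $\operatorname{supp}f$. Let
$$
h(\gamma)=\sup_{t\ge0}(\gamma t-\sinh t).
$$
This function vanishes for $\gamma\le1$. For $\gamma\ge1$ it equals $\gamma\operatorname{arcosh}\gamma-\sqrt{\gamma^2-1}$ and increases strictly to infinity.

**Definition 3.1** (Resonance index). A sequence $\lambda\to0$ has *index* $\gamma\in[1,\infty)$ if

$$
\frac1{k\ell}\log\frac1{|\hat f(k)|}\longrightarrow h(\gamma).
$$

**Lemma 3.2.** *There is a set $\mathcal E\subset(0,1)$ with $\int_{\mathcal E}d\lambda/\lambda<\infty$ such that every sequence $\lambda\to0$ outside $\mathcal E$ has index $1$.*

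*Proof.* The function $\hat f$ is nonzero, entire of exponential type, and bounded by one on $\mathbb R$. Its logarithmic integral therefore converges [7, Ch. III]. This means that $\beta(k)=k^{-1}\log(1/|\hat f(k)|)$ is integrable against $dk/k$ on $[1,\infty)$. Choose $\eta(k)\downarrow0$ so slowly that $\beta/\eta$ remains integrable. Then $\{\beta>\eta\}$ has finite measure for $dk/k$.

To transfer this to $\lambda$, write
$$
1/\lambda=k^2+\operatorname{tr}Q+\int V\,d\rho_\lambda.
$$
The last term is bounded, and comparison of two minimizers shows that it is monotone. By Lemma 2.3, the Stieltjes measures $d(1/\lambda)$ and $d(k^2)$ differ by a finite measure. The corresponding set of $\lambda$ thus has finite logarithmic measure. ∎

In the rest of this section, limits are taken along a sequence of index $\gamma$. We use the following standard fact.

**(N)** On polynomials of degree at most $n$ in a fixed number of variables, the absolute sum of the coefficients and the $L^2$, supremum, and $C^2$ norms on fixed balls are equivalent up to factors $C^{n+1}$.

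### 3.2. The Residual

We measure the failure of the identity $\nu=wq$ by

$$
\Delta=\frac{wq-\nu}{\varphi},\qquad \varepsilon^2=\int\Delta^2\varphi\,dy,\qquad \kappa=\frac{2\log(1/\varepsilon)}{k\ell\log k}.
$$

The function $\Delta$ is entire, with $|\Delta(z)|\le Ce^{C|z|}$ on $\mathbb C^m$. Define $\mu$ as in (2.6), with $\lambda k^2\rho_\lambda$ in place of $\rho^\star$. Then

$$
\Delta(t\mathbf e)=\Big(1+\frac{t^2}{k^2}\Big)\int e^{tx}d\mu-\int e^{tx}df. \tag{3.1}
$$

Thus $\Delta=0$ would force the Helmholtz equation $\mu+k^{-2}\mu''=f$. The moments of a formal solution define a linear functional $\Lambda$ on polynomials:

$$
\Lambda(P+k^{-2}P'')=\int P\,df.
$$

This is well defined because $1+k^{-2}\partial^2$ is invertible on polynomials.

Setting $t=-ik$ in (3.1) shows that $\varepsilon>0$. Also $\varepsilon\to0$, by dominated convergence and the bound $D_{\rm KL}(\nu\|q)\le\lambda\int V d\rho^\star$. For each fixed real $A$,

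$$
\int\Delta^2e^{A|y|}\varphi\,dy=\varepsilon^{2+o(1)}. \tag{3.2}
$$

Indeed, the region $|y|>4\sqrt{\log(1/\varepsilon)}$ contributes $O(\varepsilon^4)$, and $e^{A|y|}=\varepsilon^{o(1)}$ on its complement.

**Lemma 3.3.** *Let $B$ be a fixed ball centered at zero that contains all noiseless images. Uniformly in the multi-index $\alpha$,*

$$
\sup_B|\partial^\alpha u|\le\sqrt{\alpha!}\;\varepsilon^{1-o(1)},\qquad \|u\|_{C^2(B)}\ge\varepsilon^{2+o(1)}.
$$

*Proof.* In terms of Hermite polynomials,
$$
\partial^\alpha u(x)=\int\mathrm{He}_\alpha(y-x)\varphi(y-x)g(y)\,dy.
$$
Since $g=\Delta\varphi/q$, the first bound follows from Cauchy–Schwarz, (2.1), and (3.2).

For $x\in B$, the quadratic polynomial $w(y)$ is a combination of the $\mathrm{He}_\alpha(y-x)$, $|\alpha|\le2$, with bounded coefficients. Both $q$ and $\nu$ are mixtures of the densities $\varphi(\cdot-x)$ with $x\in B$. Therefore

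$$
C\|u\|_{C^2(B)}\ge\int g\,(wq-\nu)\,dy=\int\frac{\Delta^2\varphi^2}{q}\,dy=\varepsilon^{2+o(1)}.\qquad∎
$$

The next lemma shows that $\mu$ reproduces $\Lambda$ up to degree about $\kappa k\ell$. We write $\|p\|_I=\sup_I|p|$.

**Lemma 3.4.** *Fix $0<a<a'$. If $k$ is large and $\kappa\ge a'$, then*

$$
\Big|\int p\,d\mu-\Lambda p\Big|\le e^{-k}\|p\|_I\qquad\text{whenever }\deg p\le ak\ell.
$$

*Proof.* On the ball of radius $\sqrt k$, the unweighted $L^2$ norm of $\Delta$ is at most
$$
e^{O(k)}\varepsilon\le e^{O(k)}k^{-a'k\ell/2}.
$$
Cauchy's estimate bounds the homogeneous part of $\Delta$ of degree $j$ by $C(C|y|/j)^j$. The terms of degree above $a'k\ell$ therefore sum to at most $e^{O(k)}k^{-a'k\ell/2}$ on this ball. Rescale to the unit ball and apply (N) to the remaining Taylor polynomial. For $j\le ak\ell$ we obtain

$$
\big|\partial_t^j\Delta(t\mathbf e)\big|_{t=0}\le e^{O(k)}j!\,k^{-j/2}k^{-a'k\ell/2}\le e^{O(k)}k^{-(a'-a)k\ell/2}.
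$$

Put $P=\sum_i(-k^{-2}\partial^2)^ip$. Its coefficients have absolute sum at most $e^{O(k)}\|p\|_I$, because $\deg p=O(k)$. By (3.1), $\int p\,d\mu-\Lambda p$ equals $P(\partial_t)\Delta(t\mathbf e)$ at $t=0$, and the claim follows. ∎

### 3.3. Loss of Positivity

We first derive a formula for $\Lambda$. For a real polynomial $p=P+k^{-2}P''$, let

$$
\Psi_p(z)=\int_z^{z+i\infty}e^{ik\zeta}p(\zeta)\,d\zeta=-k^{-2}e^{ikz}\big(P'(z)-ikP(z)\big).
$$

Then $P(t)=k\operatorname{Im}[e^{-ikt}\Psi_p(t)]$ for real $t$. Given $b\in I$, substitute $\Psi_p(t)=\int_t^be^{ikx}p\,dx+\Psi_p(b)$ and integrate against $f$. This gives

$$
\Lambda p=\int_Ip\,v_b\,dx+k\operatorname{Im}\big[\hat f(k)\Psi_p(b)\big], \tag{3.3}
$$

where

$$
v_b(x)=\begin{cases}k\int_{t<x}\sin k(x-t)\,df(t),&x<b,\\[2pt] k\int_{t>x}\sin k(t-x)\,df(t),&x>b.\end{cases}
$$

The function $v_b$ solves the Helmholtz equation inward from each endpoint, and $|v_b|\le k$. The last term of (3.3) records the mismatch at $b$.

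**Proposition 3.5.** *We have $\limsup\kappa\le\gamma$.*

*Proof.* Otherwise, pass to a subsequence on which $\kappa\ge a'>a>\gamma'>\gamma$. Since $\mu$ is positive, Lemma 3.4 gives

$$
\Lambda(r^2)\ge-1\quad\text{for real }r\text{ with }\|r\|_I\le2\text{ and }2\deg r\le ak\ell. \tag{3.4}
$$

Let $T_j$ be the Chebyshev polynomials rescaled to $I$. For $y=\ell\sinh t\ge0$, the value $T_j(x_0+iy)$ equals $i^j\cosh jt$ for even $j$ and $i^j\sinh jt$ for odd $j$. With $z=e^{ikx_0}\hat f(k)$, formula (3.3) at $b=x_0$ becomes

$$
\Lambda T_j=O(k)+\operatorname{Re}(zi^j)J_j,\qquad J_j=k\int_0^\infty e^{-ky}|T_j(x_0+iy)|\,dy.
$$

We have $J_j\le J_{j+2}$. Restricting the integral to $y\ge\ell\sinh t$ gives $J_j\ge\sinh(jt)e^{-k\ell\sinh t}$ for every $t>0$.

Take $n=\lfloor\gamma'k\ell/2\rfloor$. Since $h(\gamma')>h(\gamma)$,

$$
|z|\min(J_{2n+1},J_{2n+2})\ge e^{ck}. \tag{3.5}
$$

Apply (3.4) to $T_{n+1}$ and $T_{n+2}$, using $2T_j^2=1+T_{2j}$. One of $\operatorname{Re}(zi^{2n+2})$ and $\operatorname{Re}(zi^{2n+4})$ equals $-|\operatorname{Re}z|$. Hence $|\operatorname{Re}z|J_{2n+2}=O(k)$, and both $\Lambda T_{2n}$ and $\Lambda T_{2n+2}$ are $O(k)$.

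Next apply (3.4) to $T_n\pm T_{n+1}$, whose squares are

$$
1+\tfrac12(T_{2n}+T_{2n+2})\pm(T_1+T_{2n+1}).
$$

This gives $|\operatorname{Im}z|J_{2n+1}=O(k)$. The two bounds contradict (3.5). ∎

### 3.4. Gaps in the Support

The lower bound on the residual forces $D$ to behave like a polynomial of degree $O(k)$.

**Theorem 3.6.** *Assume A1 and A2, and let $\lambda\to0$ along a sequence with an index, for instance outside $\mathcal E$. For any choice of minimizers and each fixed $\delta\in(0,1]$,*

$$
\operatorname{vol}\{\theta\in\mathbb R^d:\operatorname{dist}(\theta,\operatorname{supp}\rho_\lambda)\le\delta\sqrt\lambda\}\le C\delta+o(1).
$$

*In particular, if $\rho^\star$ has a density, then $W_1(\rho_\lambda,\rho^\star)\ge c\sqrt\lambda$ for small $\lambda$ in the sequence.*

*Proof.* Let $n=\lceil2\gamma k\ell\rceil$, and let $u_n$ be the Taylor polynomial of $u$ of degree $n$ at zero. Lemma 3.3, Taylor's formula, and Proposition 3.5 give

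$$
\frac{\|u-u_n\|_{C^2(B)}}{\|u\|_{C^2(B)}}\le\frac{C^n\varepsilon^{-1-o(1)}}{\sqrt{n!}}\le k^{-(1/4-o(1))n}.
$$

Put $P(\theta)=\mathbb E\,u_n(H\theta)$, and fix a ball $B'$ containing $\Theta$ in its interior. By A2 and (N), $\|u_n\|_{C^2(B)}\le C^n\sup_{B'}|P|$. Equations (2.3) and (2.4) then show that the support lies in

$$
S=\{\theta\in B':|P(\theta)|\le t\},\qquad t=k^{-n/5}\sup_{B'}|P|.
$$

The Brudnyi–Ganzburg inequality [3] states that
$$
\sup_{B'}|P|\le\big(4d\operatorname{vol}B'/\operatorname{vol}S\big)^n\sup_S|P|.
$$
Hence $\operatorname{vol}S\le Ck^{-1/5}$.

A point outside $S$ and within distance $r=\delta\sqrt\lambda$ of the support is within distance $r$ of $\{P^2=t^2\}\cap B'$. By Wongkew's theorem [17], the $r$-neighborhood of the zeros in $B'$ of a nonzero polynomial of degree at most $2n$ has volume at most $C\sum_{j=1}^d(nr)^j$. This is at most $C\delta$.

For the last assertion, choose $\delta$ so small that the neighborhood eventually has $\rho^\star$-mass at most $1/2$. Then $W_1\ge\delta\sqrt\lambda/2$. ∎

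## 4. The Number of Classes in One Dimension

We now take $y=\theta+Z$ on the line, with $V(\theta)=\theta^2$ and $\Theta$ a compact interval containing $I$. Here $Q(y)=y^2$, $D=u$, and the minimizer is unique because $F$ is injective. With $\mathbf e=1$,
$$
f=e^{-x^2/2}\rho^\star,\qquad \mu=\lambda k^2e^{-x^2/2}\rho_\lambda.
$$

A lower bound on the number of classes requires an assumption on the true distribution, since $\rho^\star=\delta_0$ gives $\rho_\lambda=\delta_0$.

**A3.** The measure $f$ has a density that is absolutely continuous on $I$ and monotone near each endpoint. Moreover, $f(x)>f(x_0-\ell)$ on $(x_0-\ell,x_0]$ and $f(x)>f(x_0+\ell)$ on $[x_0,x_0+\ell)$.

The last two inequalities are automatic for a density that is positive inside $I$ and vanishes at the endpoints.

### 4.1. Positivity below the Threshold

**Lemma 4.1.** *Assume A3, take a sequence of index $\gamma$, and fix $0<a<\gamma$. For large $k$ there is a function $0\le v\le C$ on $I$ such that all real polynomials of degree at most $ak\ell$ satisfy*

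$$
\int_Ip^2v\,dx\ge e^{-o(k)}\|p\|_I^2,\qquad \Big|\Lambda p-\int_Ipv\,dx\Big|\le e^{-ck}\|p\|_I. \tag{4.1}
$$

*On these polynomials, $\Lambda$ is represented exactly by a positive measure on $I$.*

*Proof.* Put $x_-=x_0-\ell$. For $x<b$, integration by parts gives

$$
v_b(x)=f(x_-)\big(1-\cos k(x-x_-)\big)+\int_{x_-}^x\big(1-\cos k(x-t)\big)f'(t)\,dt. \tag{4.2}
$$

This is bounded uniformly in $k$. It is nonnegative in a fixed neighborhood of $x_-$, where $f'\ge0$. By the Riemann–Lebesgue lemma, it is also at least $f(x)-f(x_-)-o(1)$, uniformly in $x$. The same reasoning applies from the right endpoint.

Consequently, for a small fixed $\delta>0$ and all $|b-x_0|\le\delta$, we have $0\le v_b\le C$ once $k$ is large. On each compact interval $I'$ inside $I$, these functions are eventually bounded below by a positive constant. We will take $v$ to be an average of them.

For $n=\deg p$, Nikolskii's inequality gives $\|p\|_{I'}\le C(n+1)\|p\|_{L^2(I')}$. Chebyshev's growth bound gives $\|p\|_I\le(1+\eta)^n\|p\|_{I'}$, where $\eta\to0$ as $I'\uparrow I$. These prove the first part of (4.1).

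For the second part, normalize $\|p\|_I=1$. The Bernstein–Walsh inequality gives $|p(x_0+\ell\cosh(t+i\vartheta))|\le e^{nt}$ for $t\ge0$. If this point is $x+iy$, then $|\cos\vartheta|\le|x-x_0|/\ell$. Therefore

$$
|p(x+iy)|\le\exp\Big(ak\ell\operatorname{arsinh}\frac{y}{\sqrt{\ell^2-(x-x_0)^2}}\Big),\qquad |x-x_0|<\ell,\ y\ge0. \tag{4.3}
$$

If $\gamma>1$, take $v=v_{x_0}$. Inequality (4.3) yields $|\Psi_p(x_0)|\le Ce^{k\ell h(a)}$. Since $h(a)<h(\gamma)$, the last term of (3.3) is exponentially small.

If $\gamma=1$, reduce $\delta$ so that $\eta_0=1-a\ell/\sqrt{\ell^2-\delta^2}>0$. Then (4.3) gives
$$
|\Psi_p(x+iy)|\le\frac{e^{-\eta_0ky}}{\eta_0k},\qquad |x-x_0|\le\delta,\ y\ge0.
$$
Average (3.3) over $b\in[x_0-\delta,x_0+\delta]$ with probability density proportional to $e^{-k(b-x_0)^2}$, and let $v$ be the resulting average of $v_b$. In the integral of $e^{-k(b-x_0)^2}\Psi_p(b)$, move the segment to the other three sides of a rectangle of height $y_0\in(0,\min(\eta_0,\delta))$. The integrand is $O(e^{-ky_0(\eta_0-y_0)})$ on the top and $O(e^{-k(\delta^2-y_0^2)})$ on the sides. The normalizing factor is $O(\sqrt k)$, so (4.1) follows.

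Finally, represent the error functional in the inner product of $L^2(v\,dx)$:
$$
\Lambda p-\int pv\,dx=\int p\chi v\,dx,\qquad \deg\chi\le ak\ell.
$$
Taking $p=\chi$ in (4.1) gives $\|\chi\|_I\le e^{-ck+o(k)}<1$. The required measure is $(1+\chi)v\,dx$. ∎

### 4.2. The Square-Root Law

Let $K_\lambda$ be the number of points in $\operatorname{supp}\rho_\lambda$.

**Theorem 4.2.** *Assume A3. For small $\lambda$, the minimizer has a density if $\lambda$ is resonant and has finite support otherwise. Along a sequence of index $\gamma$:*

1. *$K_\lambda\sim\gamma\ell/(2\sqrt\lambda)$.*
2. *The uniform distribution on the support points converges weakly to the arcsine law $dx/\big(\pi\sqrt{\ell^2-(x-x_0)^2}\big)$ on $I$.*
3. *$c\sqrt\lambda\le W_1(\rho_\lambda,\rho^\star)\le C\sqrt\lambda$.*

*These statements hold with $\gamma=1$ outside a set of $\lambda$ of finite logarithmic measure. The upper bound in part 1 holds for every $\rho^\star$ supported in $I$, without A3.*

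For noise level $\sigma$ and prior $\mathcal N(0,\tau^2)$, rescaling replaces $\lambda$ by $\lambda\sigma^2/(2\tau^2)$ and $\ell$ by $|I|/(2\sigma)$. Part 1 with $\gamma=1$ is then (1.2).

*Proof.* **Step 1: comparison and resonances.** Let $\tilde\mu$ be a finite positive measure on $I$, and define $\widetilde\Delta$ by (3.1) with $\tilde\mu$ in place of $\mu$. For $\tilde\rho=e^{x^2/2}\tilde\mu/(\lambda k^2)$ we have $F\tilde\rho-q=(\widetilde\Delta-\Delta)\varphi/w$. Since $w\ge1/2$ for small $\lambda$, (2.5) and Cauchy–Schwarz give

$$
\int\Delta^2\frac{\varphi^2}{wq}\,dy\le\int\widetilde\Delta^2\frac{\varphi^2}{wq}\,dy. \tag{4.4}
$$

Suppose that $\hat f(k)=0$, and take $\tilde\mu=v_{x_0}dx$. This measure is positive for large $k$ by the argument following (4.2). By (3.3), it represents $\Lambda$ on all polynomials, so $\widetilde\Delta=0$. Then (4.4) gives $\Delta=0$, and hence $\mu=\tilde\mu$. The nonresonant case was settled in the proof of Theorem 2.4.

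**Step 2: the size of the residual.** Fix $0<a<\gamma$, put $n=\lfloor ak\ell\rfloor$, and take $\tilde\mu$ from Lemma 4.1. Its mass is $\Lambda1\le1$. The derivatives of $\widetilde\Delta$ at zero vanish through order $n$, and the one of order $j$ is bounded by $C^{j+1}$. Hence
$$
|\widetilde\Delta(y)|\le C^n|y|^ne^{C|y|}/n!.
$$
Using (2.1), (3.2), and Gaussian moments in (4.4), we obtain $\varepsilon^{2+o(1)}\le C^n/n!$. Thus $\liminf\kappa\ge a$. Together with Proposition 3.5, this proves

$$
\kappa\longrightarrow\gamma. \tag{4.5}
$$

**Step 3: the upper bound.** Let $j_\lambda$ be the number of zeros of $u$ in $\Theta$, counted with multiplicity. Each interior support point is at least a double zero by (2.3). Therefore $2K_\lambda\le j_\lambda+2$.

Write $j=j_\lambda$, which we may assume is at least three. By Rolle's theorem and the interpolation remainder formula,

$$
\sup_B|u^{(i)}|\le\frac{|B|^{j-i}}{(j-i)!}\sup_B|u^{(j)}|,\qquad i=0,1,2.
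$$

Lemma 3.3 gives $\sqrt{j!}\le C^j\varepsilon^{-1-o(1)}$. By Proposition 3.5,
$$
j\log j-Cj\le(\gamma+o(1))k\ell\log k,
$$
and hence

$$
j_\lambda\le(\gamma+o(1))k\ell. \tag{4.6}
$$

This step does not use A3.

**Step 4: the lower bound.** Fix $0<a<\gamma$ and now put $n=\lfloor ak\ell/2\rfloor$. By (4.5), Lemma 3.4, and (4.1), every real polynomial $r$ of degree at most $n$ satisfies

$$
e^{-o(k)}\|r\|_I^2\le\int r^2d\mu\le C\|r\|_I^2. \tag{4.7}
$$

No nonzero such polynomial vanishes on the support, so $K_\lambda>n$. Letting $a\uparrow\gamma$ proves part 1.

**Step 5: the locations.** Let $\pi_n$ be the monic orthogonal polynomial of degree $n$ for $\mu$. It minimizes the $L^2(\mu)$ norm among monic polynomials. The monic Chebyshev polynomial minimizes $\|\cdot\|_I$, with value $2(\ell/2)^n$. Comparing the two through (4.7) gives $\|\pi_n\|_I^{1/n}\to\ell/2$.

For monic polynomials with this property, the normalized zero distributions converge to the arcsine law [2]. Between consecutive zeros of $\pi_n$ there is a support point of $\mu$ [16, §3.41]. Each interval therefore contains an asymptotic fraction of the support points that is at least $a/\gamma$ times its arcsine measure. Letting $a\uparrow\gamma$ proves part 2.

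**Step 6: the bias.** The lower bound is Theorem 3.6. For the upper bound, let $\psi$ be $1$-Lipschitz on $\mathbb R$ with $\psi(0)=0$, and put $\tilde\psi=e^{x^2/2}\psi$. Since $\lambda k^2=1+O(\lambda)$,

$$
\int\psi\,d(\rho_\lambda-\rho^\star)=\int\tilde\psi\,d(\mu-f)+O(\lambda).
$$

Jackson's construction on a slightly larger interval, together with Bernstein's inequality, gives a polynomial $P$ of degree at most $k\ell/2$ with $|P-\tilde\psi|\le C/k$ and $|P''|\le Ck$ on $\Theta$. By (4.5) and Lemma 3.4,
$$
\int(P+k^{-2}P'')\,d\mu-\int P\,df=O(e^{-k}).
$$
Hence $\int\tilde\psi\,d(\mu-f)=O(1/k)$, uniformly in $\psi$. Kantorovich duality completes the proof. ∎

### 4.3. The Large Data Limit

The same count governs the empirical problem when the number of images tends to infinity first.

**Corollary 4.3.** *Assume A3. Given independent samples $y_1,y_2,\ldots\sim\nu$, let $\rho_{\lambda,N}$ minimize*
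$$
-\frac1N\sum_{i=1}^N\log F\rho(y_i)+\lambda\int V\,d\rho
$$
*over $\mathcal P(\Theta)$. For each small nonresonant $\lambda$, almost surely, for all large $N$,*

$$
K_\lambda\le\#\operatorname{supp}\rho_{\lambda,N}\le j_\lambda/2+1.
$$

*Along a sequence of index $\gamma$, both bounds are asymptotic to $\gamma\ell/(2\sqrt\lambda)$.*

*Proof.* The functions $\log(F\rho/\varphi)(y)$ and $\varphi(y-z)/F\rho(y)$ are continuous in $(\rho,z)$. For $z$ in a compact subset of $\mathbb C$, they are bounded by $Ce^{C|y|}$, so the uniform law of large numbers applies.

By uniqueness, $\rho_{\lambda,N}\to\rho_\lambda$ weakly, which gives the lower bound. The empirical versions of (2.2) converge to $D$ locally uniformly on $\mathbb C$. By Hurwitz's theorem, they eventually have at most $j_\lambda$ zeros in $\Theta$. Interior support points are again double zeros, which gives the upper bound. The asymptotics follow from Theorem 4.2 and (4.6). ∎

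A similar conclusion holds for the discretization by $K$ equally weighted classes in [13, §3.2]. By density of empirical measures, compactness, and uniqueness, its population minimizers converge to $\rho_\lambda$ as $K\to\infty$. For nonresonant $\lambda$, all but $o(K)$ of the classes therefore accumulate at the same $K_\lambda$ conformations.

## 5. Examples

### 5.1. An Asymmetric Density without Resonances

Let $\rho^\star$ have density proportional to $(x-x_0+\ell)^a(x_0+\ell-x)^b$ on $I$, where $a,b>0$ and $a\ne b$. Assumption A3 holds. The endpoint expansion of Fourier integrals [5, §2.8] gives
$$
|\hat f(k)|\asymp k^{-1-\min(a,b)}.
$$
Every sequence therefore has index one, and $K_\lambda\sim\ell/(2\sqrt\lambda)$ with no exceptional set. Neither this count nor the limiting distribution of class locations depends on $a$ or $b$.

For comparison, if $F$ is replaced by the identity, the minimizer for small $\lambda$ is $\rho^\star/(c_\lambda+\lambda V)$ with $c_\lambda=1+O(\lambda)$. It has a density and a bias of order at most $\lambda$. The discreteness and the larger bias thus require both the prior and the noise.

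### 5.2. The Uniform Density and Its Resonances

Let $\rho^\star$ be uniform on $[-\ell,\ell]$. Then A3 holds, $\hat f$ is real, and

$$
\hat f(k)=e^{-\ell^2/2}\,\frac{\sin k\ell}{k\ell}+O(k^{-2}).
$$

By Lemma 2.3, there are infinitely many resonances, with $k\ell=j\pi+o(1)$ for large integers $j$. By continuity, every index $\gamma\in[1,\infty)$ occurs along some sequence. Hence the finite limit points of $\sqrt\lambda\,K_\lambda$ include the whole half-line $[\ell/2,\infty)$, and the exceptional set in Theorem 4.2 cannot be removed.

At the resonances, Step 1 and (4.2) show that the minimizer has density

$$
\frac1{2\ell}\Big(1-e^{(x^2-\ell^2)/2}\cos k(x+\ell)\Big)+o(1),\qquad |x|\le\ell.
$$

Even these continuous minimizers oscillate with amplitude of order one, so they do not converge to $\rho^\star$ in total variation.

## 6. Conclusion and Discussions

Passing from finitely many classes to arbitrary probability measures does not make MAP reconstruction continuous. In the linear models studied here, a Gaussian prior introduces a wavenumber $k\approx\lambda^{-1/2}$, and the minimizer can have a density only if the Fourier transform of the tilted true distribution vanishes at $k$. In one dimension, away from resonances, the minimizer has about $k\ell/2$ classes. Their mean spacing near the center is one wavelength $2\pi/k$, and they crowd toward the endpoints. A set of discrete states that persists as images and classes are added at fixed $\lambda$ is therefore not, by itself, evidence of discrete heterogeneity.

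Several questions remain open. The exact count is proved only for one-dimensional deconvolution. For the Fourier-slice model we prove singularity and a lower bound on the gaps, but no matching upper bound on the bias. These statements are most informative when the true distribution has a density. We also do not know whether minimizers in that model generically consist of finitely many rotation orbits.

Finally, our limits take $N\to\infty$ at fixed $\lambda$, as in the consistency analysis of [13]. We do not estimate the sample size needed in Corollary 4.3. When $\lambda$ decreases with $N$, as under the identification $\lambda=K/N$ with fixed $K$, sampling also produces discreteness. Describing the transition between the two effects would connect the square-root law with the logarithmic bounds for the unpenalized likelihood.
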